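\documentclass[amsmath,amssymb,onecolumn,notitlepage,nofootinbib,10pt]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Gradient descent solves random band-matrix design problems down to the localization threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent is known to find the global optimum of certain random physical design problems, but the known guarantee is perturbative and its examples have no spatial structure. This paper determines how far the conclusion extends in a standard model of a disordered waveguide. The physics is a real Gaussian block band matrix with $n$ sites and width $W$, at an energy in the bulk of the spectrum. Every diagonal entry is tunable, and the cost is a smooth, strongly convex function of one transmission amplitude. For any fixed $\kappa>0$, I show that (i) if $W\ge n^{1/2+\kappa}$, then with any prescribed probability below one, gradient descent with a step size of order $1/n$ stays non-resonant and reaches accuracy $\varepsilon$ in $O(\log\varepsilon^{-1})$ steps, and (ii) if $W\le n^{1/2-\kappa}$ and the target amplitude is nonzero, then with high probability it stalls until the sum of its step sizes is $\exp(\Omega(n/W^2))$. The transition thus occurs at the exponent of Anderson localization. Part (i) is non-perturbative. Its proof identifies a universal nonlinear limit of gradient descent, and uses an invariant measure to show that this limit almost surely reaches every target.
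\end{abstract}
\maketitle

\section{Introduction}

In many wave design problems, one adjusts the diagonal of a linear operator so that the field produced by a source takes a desired value at a detector. These problems are non-convex, and in practice they are solved by gradient methods \cite{molesky}. Iterative tuning has been applied even inside chaotic cavities and disordered waveguides \cite{hougne,horodynski}. Most theoretical work bounds the performance of the best design \cite{angeris,gertler,miller}, which does not tell us whether a gradient method will find it.

The closest earlier work is by Trivedi \cite{trivedi}, who analyzed gradient descent directly. Suppose that a system with $n$ sites has a Green's function of norm $O(n^\gamma)$, and an initial gradient of squared norm $\Omega(n^{\alpha+\gamma})$. Trivedi's theorem gives convergence in polynomial time if $\alpha>1/4$, $\gamma<3\alpha$ and the iterates are assumed to be non-resonant. The examples given there are dense, rotationally invariant random matrices, and ensembles closer to practice are left as an open problem. As in the lazy training of neural networks \cite{chizat,boix}, the proof works because the gradient hardly changes before the optimum is reached. This mechanism is absent in the usual random-matrix models of a lossless medium. Their resonances are spaced by about $1/n$, their exponents are $(\alpha,\gamma)=(0,1)$, and their gradient changes by order one during the optimization. A simple example below shows that, at these exponents, gradient descent can fail even on a non-resonant trajectory.

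In this paper, I show that gradient descent nevertheless succeeds whenever the modes near the operating energy have the statistics of wave chaos \cite{berry,bgs}. I then study a disordered waveguide of width $W$, modelled by a Gaussian band matrix, and prove convergence for $W\ge n^{1/2+\kappa}$. For $W\le n^{1/2-\kappa}$ and a nonzero target, I prove a superpolynomial lower bound for polynomially bounded step sizes. To my knowledge, these are the first results that locate such a threshold for a spatially local random design problem.

The localization transition of band matrices at $W\approx\sqrt n$ was predicted in physics \cite{fm}, and proved by Yau and Yin \cite{yy}, Erd\H{o}s and Riabov \cite{er} and Drogin \cite{drogin}. The last two works are inputs here. The lower bound is a short consequence of Drogin's theorem, and resembles the barren plateaus of quantum circuits \cite{mcclean}. The main work is the matching convergence result, since spectral theorems describe the initial medium and not the media that the optimizer selects. To control those, I use the classical idea that a flow with an invariant density rarely enters a set of small measure \cite{aizenman,bourgain,rantzer}.

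\section{Notation}

For a vector, $\norm{v}_p$ is the $l^p$ norm and $\norm{v}=\norm{v}_2$. The entrywise product is $u\odot v$. For a matrix, $\norm{X}_2$, $\norm{X}_F$ and $\norm{X}_*$ are the operator, Frobenius and trace norms, and $\norm{X}_{\max}$ is the largest modulus of an entry. For $v\in\mathbb R^n$ and $X\in\mathbb R^{n\times n}$, I also use the averaged norms
\[
\norm{v}_{(p)}=\Big(\frac1n\sum_i|v_i|^p\Big)^{1/p},\qquad
\norm{X}_{(p)}=\Big(\frac1{n^2}\sum_{i,j}|X_{ij}|^p\Big)^{1/p}.
\]
A GOE matrix of size $N$ is a real symmetric matrix $H$ with density proportional to $\exp(-N\tr H^2/4)$. The eigenvalues of $NH$ converge to the $\mathrm{Sine}_1$ process, a translation-invariant point process of intensity $1/\pi$ \cite{vv}. The Stieltjes transform of the semicircle law on $[-2,2]$ is $m_{\rm sc}$.

Throughout, $\lambda_1^\infty,\lambda_2^\infty,\dots$ are the points of $\mathrm{Sine}_1$ in order of increasing modulus. The variables $\hat b_k^\infty,\hat c_k^\infty$ are standard Gaussians, independent of each other and of these points. The constant $C$ may change from line to line.

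\section{Summary of results}

I use the design problem of Ref.~\cite{trivedi}, with a symmetric physics matrix and one parameter per site.

\begin{definition}
A design problem $(f,A,b,c)$ consists of an invertible symmetric $A\in\mathbb R^{n\times n}$, vectors $b,c\in\mathbb R^n$, and a $\mu$-strongly convex $f:\mathbb R\to\mathbb R$ with $\nu$-Lipschitz derivative. The Green's function, field, adjoint field and amplitude of a design $\theta\in\mathbb R^n$ are
\[
G(\theta)=(A+\diag\theta)^{-1},\quad x(\theta)=G(\theta)b,\quad a(\theta)=G(\theta)c,\quad g(\theta)=c^\T G(\theta)b.
\]
The task is to minimize $f(g(\theta))$. The minimizer $g^*$ of $f$ is called the target, and $f^*=f(g^*)$.
\end{definition}

Since $\nabla g=-x\odot a$, gradient descent with step sizes $\eta_t\ge0$ is the iteration
\begin{equation}\label{eq:gd}
\theta_0=0,\qquad \theta_{t+1}=\theta_t+\eta_t f'(g(\theta_t))\,x(\theta_t)\odot a(\theta_t).
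\end{equation}
It is well defined as long as $A+\diag\theta_t$ is invertible. It is \emph{non-resonant} if $\norm{x(\theta_t)}_\infty$ and $\norm{a(\theta_t)}_\infty$ are at most $n^{o(1)}$, uniformly in $t$. In this setting, the $(\alpha,\gamma)$-conditions of Ref.~\cite{trivedi} require $\norm b_1$, $\norm c_1$ and $|g(0)|$ to be $O(1)$, and
\[
\norm{A^{-1}}_2\le O(n^\gamma),\qquad \norm{\nabla g(0)}^2\ge\Omega(n^{\alpha+\gamma}).
\]
These conditions and non-resonance do not suffice for convergence when $\alpha=0$.

\begin{proposition}\label{prop:example}
There is a family of design problems satisfying the $(0,1)$-conditions, with $f^*$ attained, on which gradient descent with any step sizes is well defined and non-resonant but has $f(g(\theta_t))-f^*\ge1/2$ for all $t$.
\end{proposition}

A criterion for these exponents must therefore use finer information. Choose eigenvectors with $A\phi_k=(\lambda_k/n)\phi_k$, $\phi_k^\T\phi_l=n\delta_{kl}$ and $|\lambda_1|\le|\lambda_2|\le\cdots$, so that $A^{-1}=\sum_k\phi_k\phi_k^\T/\lambda_k$. Put
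\[
\hat b_k=\phi_k^\T b,\qquad \hat c_k=\phi_k^\T c,\qquad G^{>M}=\sum_{k>M}\frac{\phi_k\phi_k^\T}{\lambda_k},
\]
\[
J_{klmp}=\frac1n\sum_i\phi_k(i)\phi_l(i)\phi_m(i)\phi_p(i),\qquad
J^\infty_{klmp}=\delta_{kl}\delta_{mp}+\delta_{km}\delta_{lp}+\delta_{kp}\delta_{lm}.
\]
The next definition asks that the nearby resonances have GOE statistics and overlap like Gaussian waves, and that the distant ones contribute little.

\begin{definition}\label{def:chaos}
A family of random design problems, with $f$ fixed and $n\to\infty$, satisfies the \emph{wave-chaos conditions} if the following hold for some, possibly randomized, choice of eigenvectors.
\begin{itemize}
\item[(a)] There is a constant $\chi>0$ such that, for each $M$, $(\chi\lambda_k,\hat b_k,\hat c_k)_{k\le M}$ converges in distribution to $(\lambda_k^\infty,\hat b_k^\infty,\hat c_k^\infty)_{k\le M}$.
\item[(b)] For fixed indices, $J_{klmp}\to J^\infty_{klmp}$ in probability.
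\item[(c)] For each $\beta>0$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\PP\big(\norm{G^{>M}}_{(4)}+\norm{G^{>M}b}_{(4)}+\norm{G^{>M}c}_{(4)}>\beta\big)=0.
\]
\item[(d)] The initial amplitudes $g(0)$ are tight.
\end{itemize}
\end{definition}

All four conditions concern only the initial design. They imply that $\norm{A^{-1}}_2/n$ and $\norm{\nabla g(0)}^2/n$ have positive, finite limits in distribution (section~\ref{sec:gd}). Such a family therefore has exponents $(0,1)$, and lies outside the range of Ref.~\cite{trivedi}.

\begin{theorem}\label{thm:conv}
Suppose that the wave-chaos conditions hold, and let $\delta>0$. There are $h_0,C>0$, independent of $n$, such that for large $n$ the following holds with probability at least $1-\delta$. For every $h\in(0,h_0]$, gradient descent with step size $h/n$ is well defined, and for all $t$,
\begin{gather}
f(g(\theta_t))-f^*\le Ce^{-ht/C},\qquad \norm{\theta_t}\le C/\sqrt n,\label{eq:rate}\\
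\norm{x(\theta_t)}_\infty+\norm{a(\theta_t)}_\infty\le\norm{A^{-1}}_{\max}\,(\norm b_1+\norm c_1+C).\label{eq:nonres}
\end{gather}
\end{theorem}

I apply this to the real Wegner orbital model of a disordered waveguide, closed into a ring. The source and the detector are on opposite sides of the ring.

\begin{problem}\label{prob:band}
Fix a cost $f$ and an energy $E\in(-2,2)$. Divide $n=LW$ sites into $L\ge3$ slices of $W$ sites each, indexed by $\mathbb Z/L\mathbb Z$. Let $H$ be symmetric with otherwise independent centred Gaussian entries. The variance of $H_{ij}$ is $(1+\delta_{ij})/(3W+1)$ if $i,j$ lie in equal or adjacent slices, and zero otherwise. Set $A=H-E$. Let $b$ and $c$ be the coordinate vectors of a site in slice $0$ and a site in slice $\lfloor L/2\rfloor$.
\end{problem}

For $L=3$, $H$ is a multiple of a GOE matrix, the usual model of a chaotic cavity.

\begin{proposition}\label{prop:band}
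If $W\ge n^{1/2+\kappa}$ for a fixed $\kappa>0$, then problem~\ref{prob:band} satisfies the wave-chaos conditions, and $\norm{A^{-1}}_{\max}\le2\log^4n$ with probability $1-o(1)$.
\end{proposition}

The exponent $1/2$ is the best possible for gradient descent.

\begin{theorem}\label{thm:threshold}
Consider problem~\ref{prob:band} with $n$ large, and fix $\kappa,\delta>0$.
\begin{itemize}
\item[(a)] Let $W\ge n^{1/2+\kappa}$. There are $h,C>0$, independent of $n$, such that with probability at least $1-\delta$, gradient descent with step size $h/n$ is non-resonant and has $f(g(\theta_T))-f^*\le\varepsilon$ for all $\varepsilon\in(0,1)$ and $T\ge C\log(2/\varepsilon)$.
\item[(b)] Let $W\le n^{1/2-\kappa}$ and $g^*\ne0$. There is an absolute constant $c_0>0$ such that the following holds with probability $1-O(1/n)$. The value $f^*$ is attained, but $f(g(\theta_T))-f^*\ge\mu(g^*)^2/4$ whenever
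\[
\eta_0+\dots+\eta_{T-1}\le\exp(c_0n/W^2).
\]
The step sizes may depend on the instance.
\end{itemize}
\end{theorem}

Section~\ref{sec:flow} studies the flow that describes gradient descent as $n\to\infty$. Section~\ref{sec:gd} proves theorem~\ref{thm:conv}, section~\ref{sec:band} proves proposition~\ref{prop:band}, and section~\ref{sec:lower} proves theorem~\ref{thm:threshold} and proposition~\ref{prop:example}. Results quoted from the literature are labelled as facts.

\section{Detailed Proofs}

\subsection{The limiting flow}\label{sec:flow}

Let $\mathcal Z$ be the Banach space of triples $z=(P,u,w)$, where $P$ is a symmetric Hilbert--Schmidt operator on $l^2$ and $u,w\in l^2$. Its norm is $|z|=\max(\norm P_F,\norm u,\norm w)$. The three components will represent $G$, $x$ and $a$ in the basis of initial modes. Define
\begin{gather}
V=uw^\T+wu^\T+(u^\T w)I,\qquad \omega(z)=w^\T Vu=\norm u^2\norm w^2+2(u^\T w)^2,\nonumber\\
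\dot z=q(z):=(PVP,\,PVu,\,PVw).\label{eq:flow}
\end{gather}
Note that $\norm V_2\le3\norm u\norm w$. The map $q$ is a bounded homogeneous polynomial of degree four. Hence Eq.~\eqref{eq:flow} has a unique maximal solution $z_s$, which depends continuously on $z_0$. Call $\Delta(s)=\int_0^s\omega(z_r)\,dr$ the \emph{gain}. It will represent the change in the amplitude. The initial condition of interest is
\[
z^\infty=\big(\diag(1/\lambda_k^\infty),\ (\hat b_k^\infty/\lambda_k^\infty)_k,\ (\hat c_k^\infty/\lambda_k^\infty)_k\big).
\]
The aim of this section is to show that its gain is unbounded. I need two known estimates.

\begin{fact}[Ref.~\cite{psss}, Theorem 2]\label{fact:wegner}
Add to a deterministic real symmetric $n\times n$ matrix a block diagonal matrix with independent GOE blocks. The expected number of eigenvalues of the sum in any interval $\mathcal I$ is at most $Cn|\mathcal I|$, where $C$ is absolute.
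\end{fact}

\begin{fact}[Ref.~\cite{bmp}, Theorem 1.1]\label{fact:local}
For a GOE matrix $H$ of size $N$,
$\EE|N^{-1}\tr(H-\zeta)^{-1}-m_{\rm sc}(\zeta)|\le C/(N\im\zeta)$
whenever $|\re\zeta|\le1$ and $0<\im\zeta\le1/C$.
\end{fact}

Fact~\ref{fact:wegner} is used as follows. If random points $\lambda_k$, ordered by modulus, have bounded intensity, then
\begin{equation}\label{eq:tails}
\PP(|\lambda_1|\le r)\le Cr,\qquad \EE\sum_{|\lambda_k|>r}\lambda_k^{-2}\le\frac Cr,\qquad \PP(|\lambda_M|\le\sqrt M)\le\frac C{\sqrt M}.
\end{equation}
So $\sum_k\lambda_k^{-2}$ is tight and $\sum_{k>M}\lambda_k^{-2}\to0$ in probability, uniformly over such point processes. This remains true with nonnegative weights whose conditional means are bounded. In particular, $z^\infty\in\mathcal Z$ almost surely.

In finite dimension, Eq.~\eqref{eq:flow} comes from a flow of matrices. Fix $\hat b,\hat c\in\mathbb R^N$. To an invertible symmetric $\Lambda$, associate $z=(\Lambda^{-1},\Lambda^{-1}\hat b,\Lambda^{-1}\hat c)$ and $g=\hat c^\T\Lambda^{-1}\hat b$. If
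\begin{equation}\label{eq:matrixflow}
\dot\Lambda=-V,
\end{equation}
then $z$ solves Eq.~\eqref{eq:flow} and $\dot g=\omega(z)$. This flow preserves the measure $(\det\Lambda)^2d\Lambda$.

\begin{lemma}\label{lem:jac}
Where it is defined, the map $\Lambda_0\mapsto\Lambda_s$ has Jacobian $(\det\Lambda_0/\det\Lambda_s)^2$.
\end{lemma}
\emph{Proof}: Put $U=uw^\T+wu^\T$. The derivative of $-V$ in a symmetric direction $X$ is
\[
(PXU+UXP)+(w^\T PXu+u^\T PXw)\,I.
\]
Diagonalizing $P$ shows that the first term, as a linear map on symmetric matrices, has trace $\tr P\tr U+\tr(PU)$. The second term is a map of rank at most one, with trace $\tr(PU)$. Since $\tr U=2u^\T w$, the divergence of $-V$ is $2\tr(PV)$. This equals $-\frac{d}{ds}\log(\det\Lambda_s)^2$, and Liouville's formula finishes the proof. $\square$

\medskip
I now choose a random initial condition. Fix $\Gamma\ge1$, take $K$ large, and then take $N$ large given $K$. Constants in this section may depend on $\Gamma$, but not on $K$ or $N$. Let
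\[
\Lambda_0=NH+\xi I,
\]
where $H$ is GOE, $\xi$ is a centred Gaussian of variance $K^2$, and $\hat b,\hat c$ are standard Gaussian vectors, all independent. With $\bar\lambda=\tr\Lambda/N$, the density of $\Lambda_0$ is
\begin{equation}\label{eq:density}
p(\Lambda)\propto\exp\Big(-\frac{\tr(\Lambda-\bar\lambda)^2}{4N}-\frac{\bar\lambda^2}{2(K^2+2)}\Big).
\end{equation}
The purpose of $\xi$ is to make $p$ insensitive to shifts of the spectrum of order $K$. Let
\[
\mathcal R=\{\Lambda:\im\tr(\Lambda-iK/16)^{-1}\ge1/2\},
\]
and let $\mathcal E$ be the event on which the following hold for all real $|\tau|\le\Gamma K$:
\begin{gather}
|z_0|\le K,\quad |g_0|\le K,\quad |\bar\lambda_0|\le K^{3/2},\quad \min(\norm{u_0}^2,\norm{w_0}^2)>2/K,\label{eq:e1}\\
\log|\det(\Lambda_0-\tau-i\sqrt K)|\le\log|\det\Lambda_0|+K^{2/3},\label{eq:e2}\\
\im\tr(\Lambda_0-\tau-iK/16)^{-1}\ge3/4.\label{eq:e3}
\end{gather}

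\begin{lemma}\label{lem:good}
(a) For each fixed invertible $\Lambda\in\mathcal R$, $\PP(\norm{\Lambda^{-1}\hat b}^2\le2/K)\le e^{-K/128}$.

(b) $\lim_{K\to\infty}\liminf_{N\to\infty}\PP(\mathcal E)=1$.
\end{lemma}
\emph{Proof}: See appendix~\ref{app}.

\medskip
The flow can stop gaining in two ways: a field can become very weak, or $\Lambda$ can become singular while $g$ stays bounded. The next proof makes both events exponentially unlikely in $K$ under the initial distribution. It then shows that the flow can raise their probability only by a factor $e^{O(K^{2/3})}$.

\begin{lemma}\label{lem:escape}
Almost surely, the gain of the maximal solution started at $z^\infty$ is unbounded above and below.
\end{lemma}
\emph{Proof}: Let $d(\Lambda)$ be the smallest singular value of $\Lambda$, and set $\rho=e^{-K/1000}$. On $\mathcal E$ we have $d(\Lambda_0)\ge1/K>2\rho$. Run Eq.~\eqref{eq:matrixflow} until the first time $s_*$ at which one of the following occurs:
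\[
\text{(A)}\ \ \Delta(s)=\Gamma,\qquad
\text{(B)}\ \ \min(\norm{u_s}^2,\norm{w_s}^2)=1/K,\qquad
\text{(C)}\ \ d(\Lambda_s)=\rho.
\]
Until then $V$ is bounded, so the solution exists. Also $\omega\ge K^{-2}$, so $s_*\le\Gamma K^2$.

\emph{Step 1: the shape of the perturbation.} Work on $\mathcal E$, with $0\le s\le s_*$. Since $\norm u\norm w\le K\omega$, we have $\int_0^s\norm{u_r}\norm{w_r}\,dr\le\Gamma K$. Integrating $V$ gives
\[
\Lambda_s=\Lambda_0-\tau I-Y,\qquad |\tau|\le\Gamma K,\qquad \norm Y_*\le2\Gamma K.
\]
By the resolvent identity, $Y$ changes the trace in Eq.~\eqref{eq:e3} by at most $\norm Y_*(16/K)^2=O(1/K)$. Moreover, $\Lambda_s^{-1}=[I+\Lambda_s^{-1}(\tau I+Y)]\Lambda_0^{-1}$. It follows that
\begin{equation}\label{eq:apriori}
\Lambda_s\in\mathcal R,\qquad |g_s|\le2K,\qquad |z_s|\le K(1+3\Gamma K/\rho)\le K^3/\rho.
\end{equation}

\emph{Step 2: transport of probability.} Comparing eigenvalues one at a time gives
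\[
|\det\Lambda_s|\le\min(d(\Lambda_s),1)\,|\det(\Lambda_s-i\sqrt K)|.
\]
The derivative of $\log|\det(\Lambda_0-\tau-rY-i\sqrt K)|$ with respect to $r$ has modulus at most $\norm Y_*/\sqrt K$. With Eq.~\eqref{eq:e2}, this yields
\[
|\det\Lambda_s|\le\min(d(\Lambda_s),1)\,e^{K^{2/3}+2\Gamma\sqrt K}\,|\det\Lambda_0|.
\]
Next consider the exponent in Eq.~\eqref{eq:density}. Since $|\bar\lambda_s-\bar\lambda_0|\le3\Gamma K$ and $|\bar\lambda_0|\le K^{3/2}$, its second term changes by $O(\sqrt K)$. Its first term changes by $O(K^3/N)$, because
\[
\frac d{ds}\tr(\Lambda-\bar\lambda)^2=-2\tr[(\Lambda-\bar\lambda)V]=-4(g-\bar\lambda\,u^\T w).
\]
Therefore
\[
p(\Lambda_0)\le e^{3K^{2/3}}\min(d(\Lambda_s),1)^2\,p(\Lambda_s)\Big(\frac{\det\Lambda_0}{\det\Lambda_s}\Big)^2.
\]
For fixed $s,\hat b,\hat c$, the map $\Lambda_0\mapsto\Lambda_s$ is injective, and the last factor is its Jacobian by lemma~\ref{lem:jac}. Change variables, and integrate over $s\in[0,\Gamma K^2]$ and over $\hat b,\hat c$. For every measurable set $\mathcal B$ of triples, this gives
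\begin{equation}\label{eq:occupation}
\EE\Big[1_{\mathcal E}\int_0^{s_*}1_{\mathcal B}(\Lambda_s,\hat b,\hat c)\,ds\Big]
\le e^{4K^{2/3}}\,\EE\big[\min(d(\Lambda_0),1)^2\,1_{\mathcal B}(\Lambda_0,\hat b,\hat c)\big].
\end{equation}

\emph{Step 3: exits (B) and (C) are unlikely.} By Eq.~\eqref{eq:apriori}, $\norm V_2\le3K^6/\rho^2$. Hence $\log\norm u^2$ and $\log\norm w^2$ change at rate at most $6K^6/\rho^3$. A trajectory that ends in (B) must therefore spend time at least $\rho^3/(9K^6)$ in
\[
\mathcal B_1=\{\Lambda\in\mathcal R,\ \min(\norm u^2,\norm w^2)\le2/K\}.
\]
By Eq.~\eqref{eq:occupation} and lemma~\ref{lem:good}(a),
\[
\PP(\mathcal E\text{ and (B)})\le18K^6\exp\Big(4K^{2/3}+\frac{3K}{1000}-\frac K{128}\Big).
\]
Similarly, $d(\Lambda_s)$ changes at rate at most $3K^6/\rho^2$. A trajectory that ends in (C) spends time at least $\rho^3/(3K^6)$ in
\[
\mathcal B_2=\{d(\Lambda)\le2\rho,\ |g|\le2K\}.
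\]
Under the initial distribution, $\PP(d\le2\rho)\le C\rho$ by fact~\ref{fact:wegner}. Condition on such a matrix, and write $g=\sum_k\hat b_k\hat c_k/\lambda_k$ in its eigenbasis. Given the terms with $k\ge2$, the event $|g|\le2K$ confines $\hat b_1\hat c_1$ to an interval of length at most $8K\rho$. Splitting according to whether $|\hat c_1|\le\sqrt{K\rho}$ bounds its probability by $C\sqrt{K\rho}$. The expectation on the right of Eq.~\eqref{eq:occupation} is thus at most $C\rho^3\sqrt{K\rho}$, and
\[
\PP(\mathcal E\text{ and (C)})\le CK^7\exp\Big(4K^{2/3}-\frac K{2000}\Big).
\]
Both bounds tend to zero as $K\to\infty$.

\emph{Step 4: the limit $N\to\infty$.} Let $\mathcal C_K\subset\mathcal Z$ be the set of initial conditions whose solution reaches gain $\Gamma$ by time $\Gamma K^2$, with $|z_s|\le K^3/\rho$ until then. This set is closed by Gr\"onwall's inequality, and it is invariant under orthogonal changes of basis. Lemma~\ref{lem:good}(b) and step 3 show that
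\[
\lim_{K\to\infty}\liminf_{N\to\infty}\PP(z_0\in\mathcal C_K)=1.
\]
Write $z_0$ in the eigenbasis of $\Lambda_0$, ordered by modulus, and pad it with zeros. For fixed $K$, it converges in distribution in $\mathcal Z$ to $z^\infty$. Indeed, finitely many coordinates converge because $\mathrm{Sine}_1$ is translation invariant, and the rest are controlled by Eq.~\eqref{eq:tails}. The portmanteau theorem now gives $\PP(z^\infty\in\mathcal C_K)\to1$.

Since $\Gamma$ is arbitrary, the gain is almost surely unbounded above. The map $w\mapsto-w$ reverses time, and it preserves both $\omega$ and the law of $z^\infty$. So the gain is also unbounded below. $\square$

\subsection{Convergence of gradient descent}\label{sec:gd}

I next show that gradient descent is an Euler scheme for Eq.~\eqref{eq:flow}, with errors that are uniform in $n$. For a triple $Z=(G,x,a)$ consisting of a symmetric $n\times n$ matrix and two vectors, let $\norm Z=\max(\norm G_{(4)},\norm x_{(4)},\norm a_{(4)})$, and define
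\[
\mathcal T=\frac1nG\diag(x\odot a),\qquad Q(Z)=(\mathcal TG,\mathcal Tx,\mathcal Ta),\qquad \omega_n(Z)=\norm{x\odot a}_{(2)}^2.
\]
Write $Z(\theta)=(G(\theta),x(\theta),a(\theta))$.

\begin{lemma}\label{lem:step}
The maps $Q$ and $\omega_n$ are $4r^3$-Lipschitz on $\{\norm Z\le r\}$. Let $Z=Z(\theta)$ and $\theta'=\theta-(\sigma/n)\,x\odot a$, where $|\sigma|\norm Z^3\le1/2$. Then $A+\diag\theta'$ is invertible, and
\[
\norm{Z(\theta')-Z-\sigma Q(Z)}\le2\sigma^2\norm Z^7,\qquad |g(\theta')-g(\theta)-\sigma\omega_n(Z)|\le2\sigma^2\norm Z^7.
\]
\end{lemma}
\emph{Proof}: H\"older's inequality, applied to each entry, gives
\[
\norm{\mathcal Ty}_{(4)}\le\norm G_{(4)}\norm x_{(4)}\norm a_{(4)}\norm y_{(4)}
\]
for any vector or matrix $y$. So $Q$ comes from a four-linear map of norm at most one, and the same holds for $\omega_n$. This proves the Lipschitz bounds.

Next, $A+\diag\theta'=(A+\diag\theta)(I-\sigma\mathcal T)$. Each component of $Z(\theta')$ is thus obtained by applying $(I-\sigma\mathcal T)^{-1}$ to that of $Z$. The Neumann series gives the first estimate, and also $\norm{x(\theta')-x}_{(4)}\le2|\sigma|\norm Z^4$. The second estimate then follows from the identity
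\[
g(\theta')-g(\theta)=\frac\sigma n\sum_ia_i^2\,x_i\,x_i(\theta').\qquad\square
\]

Fix $M$, and let $\Phi$ be the matrix with columns $\phi_1,\dots,\phi_M$. The triples $z\in\mathcal Z$ supported on the first $M$ coordinates form a subspace that Eq.~\eqref{eq:flow} preserves. On this subspace, define $\iota z=(\Phi P\Phi^\T,\Phi u,\Phi w)$.

\begin{lemma}\label{lem:embed}
Let $\vartheta=\max_{k,l,m,p\le M}|J_{klmp}-J^\infty_{klmp}|$. If $\vartheta\le M^{-2}$, then $\norm{\iota z}\le2|z|$ and
\[
\norm{Q(\iota z)-\iota q(z)}+|\omega_n(\iota z)-\omega(z)|\le3M^2\vartheta|z|^4.
\]
\end{lemma}
\emph{Proof}: See appendix~\ref{app}.

\medskip
\noindent\textbf{Theorem 1 (Restated)} \emph{Under the wave-chaos conditions, for each $\delta>0$ there are $h_0,C>0$ such that, for large $n$ and with probability at least $1-\delta$, gradient descent with any step size $h/n$, $0<h\le h_0$, is well defined and satisfies Eqs.~\eqref{eq:rate} and \eqref{eq:nonres}.}

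\medskip
\noindent\emph{Proof}: By condition (d), choose $\Gamma$ such that $|g(0)-g^*|\le\Gamma-1$ with probability at least $1-\delta/4$. Let $\mathcal U_R\subset\mathcal Z$ consist of the initial conditions whose solution exists on some interval $[s_-,s_+]\subset(-R,R)$ containing $0$, and satisfies
\[
|z_s|<R\ \text{ and }\ \omega(z_s)>1/R\ \text{ on }[s_-,s_+],\qquad \Delta(s_-)<-\Gamma,\qquad \Delta(s_+)>\Gamma.
\]
These sets are open and increase with $R$.

The vectors $u_s$ and $w_s$ solve homogeneous linear equations, so $\omega$ stays positive if it is positive initially. Also, if $z_s$ is a solution, so is $\chi z_{\chi^3s}$. Lemma~\ref{lem:escape} therefore shows that $\chi z^\infty\in\bigcup_R\mathcal U_R$ almost surely. Fix $R\ge1$ with $\PP(\chi z^\infty\in\mathcal U_R)>1-\delta/4$. From now on, $C$ and the small numbers $\beta,h_0$ depend only on $R$, $\Gamma$ and $f$.

Let $z^M=(\diag(1/\lambda_k),(\hat b_k/\lambda_k),(\hat c_k/\lambda_k))_{k\le M}$. Then
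\[
Z(0)-\iota z^M=(G^{>M},G^{>M}b,G^{>M}c).
\]
Choose first $M$ and then $n$ large. The truncations of $z^\infty$ converge to it and $\mathcal U_R$ is open, so condition (a) gives $\PP(z^M\in\mathcal U_R)>1-\delta/4$. Using also conditions (b) and (c), with probability at least $1-\delta$ we have
\[
|g(0)-g^*|\le\Gamma-1,\qquad z^M\in\mathcal U_R,\qquad \norm{Z(0)-\iota z^M}\le\beta,\qquad 3M^2\vartheta R^4\le\beta.
\]
The rest of the argument is deterministic.

Let $z_s$ start at $z^M$, and write $g_t=g(\theta_t)$. Assume that $g_0\le g^*$; the other case uses $[s_-,0]$ in the same way. A step of Eq.~\eqref{eq:gd} is the step of lemma~\ref{lem:step} with $\sigma_t=-hf'(g_t)$. Put $s_t=\sum_{j<t}\sigma_j$. I show by induction on $t$ that the iterates up to time $t$ are well defined, that $g_0\le g_1\le\dots\le g_t\le g^*$, and that $s_t\le s_+$.

Assume this for $t$. For $j\le t$,
\begin{equation}\label{eq:sigma}
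0\le h\mu(g^*-g_j)\le\sigma_j\le h\nu(g^*-g_j)\le h\nu\Gamma.
\end{equation}
Let $e_j=\norm{Z(\theta_j)-\iota z_{s_j}}$. For $j<t$, as long as $e_j\le1$, lemmas~\ref{lem:step} and \ref{lem:embed} give
\[
e_{j+1}\le(1+C\sigma_j)e_j+C\sigma_j(\beta+\sigma_j).
\]
Since $\sum_{j<t}\sigma_j\le R$, the discrete Gr\"onwall inequality gives $e_j\le C(\beta+h)\le1$ for all $j\le t$. In particular $\norm{Z(\theta_t)}\le2R+1$, so the next iterate is well defined. The same two lemmas give
\begin{equation}\label{eq:increment}
|g_{j+1}-g_j-\sigma_j\omega(z_{s_j})|\le C\sigma_j(\beta+h),\qquad j\le t.
\end{equation}
Summing over $j<t$ shows that $\Delta(s_t)\le g_t-g_0+C(\beta+h)\le\Gamma-1/2$. As $\omega\le3R^4$, it follows that $s_+-s_t\ge1/(6R^4)\ge\sigma_t$. Thus $s_{t+1}\le s_+$. By Eq.~\eqref{eq:increment}, the increment $g_{t+1}-g_t$ lies between $\sigma_t/(2R)$ and $4R^4\sigma_t$. If $4R^4\nu h_0\le1$, then Eq.~\eqref{eq:sigma} gives
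\[
0\le g^*-g_{t+1}\le\Big(1-\frac{h\mu}{2R}\Big)(g^*-g_t).
\]
This completes the induction. The rate in Eq.~\eqref{eq:rate} follows from $f(g)-f^*\le\nu(g-g^*)^2/2$.

Finally, $\norm{\theta_t}\le n^{-1/2}\sum_{j<t}\sigma_j\norm{Z(\theta_j)}^2\le C/\sqrt n$ and $\norm{x(\theta_t)}\le C\sqrt n$. Hence $\norm{\theta_t\odot x(\theta_t)}_1\le C$. The identity $x(\theta_t)=A^{-1}(b-\theta_t\odot x(\theta_t))$ and its analogue for $a$ prove Eq.~\eqref{eq:nonres}. $\square$

\medskip
The same approximation at $t=0$ shows that $\norm{\nabla g(0)}^2/n=\omega_n(Z(0))$ converges in distribution to $\omega(\chi z^\infty)$. Also, $\norm{A^{-1}}_2/n=1/|\lambda_1|$ converges in distribution to $\chi/|\lambda_1^\infty|$. This verifies the exponents stated after definition~\ref{def:chaos}.

\subsection{Analysis of wide random waveguides}\label{sec:band}

Let $\Pi_j$ be the coordinate projection onto slice $j$, and put $\mathring\Pi_j=\Pi_j/W-I/n$. The following fact specializes three results of Erd\H{o}s and Riabov: the one-resolvent local law, the two-resolvent law with traceless observables, and bulk universality.\footnote{Their class of real symmetric band matrices includes block variance profiles. The profile $S$ of problem~\ref{prob:band} is a block profile plus $(I-\Pi)/(3W+1)$, where $\Pi$ averages over each slice. The two summands act on orthogonal subspaces. The second one therefore changes $S$ and the kernels $rS(1-rS)^{-1}$, $|r|<1$, only by entries of size $O(1/W)$ inside the diagonal blocks, which the bounds required of these kernels absorb.}

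\begin{fact}[Ref.~\cite{er}]\label{fact:er}
Let $H$ be as in problem~\ref{prob:band}, with $W\ge n^{1/2+\kappa}$. Fix $\epsilon>0$, and let $\zeta=E+iy/n$ with $n^\epsilon\le y\le W^2/n$. With probability $1-o(1)$,
\begin{gather}
\norm{(H-\zeta)^{-1}-m_{\rm sc}(\zeta)I}_{\max}\le n^\epsilon y^{-1/2},\label{eq:er1}\\
\max_j\ \tr\big[\big(\im(H-\zeta)^{-1}\,\mathring\Pi_j\big)^2\big]\le n^\epsilon\,n/W^2.\label{eq:er2}
\end{gather}
Moreover, with $\chi=\sqrt{4-E^2}/2$, the eigenvalues of $\chi n(H-E)$ converge to $\mathrm{Sine}_1$ in the sense of correlation functions, and hence in distribution.
\end{fact}

The diagonal blocks of $H$ are GOE matrices multiplied by a factor between $1/2$ and $1$. Conditioning on the other blocks shows that fact~\ref{fact:wegner} applies to $H$, and to its restriction to any set of slices. In particular, Eq.~\eqref{eq:tails} holds for the $\lambda_k$.

\medskip
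\noindent\textbf{Proposition 2 (Restated)} \emph{For $W\ge n^{1/2+\kappa}$, problem~\ref{prob:band} satisfies the wave-chaos conditions, and $\norm{A^{-1}}_{\max}\le2\log^4n$ with probability $1-o(1)$.}

\medskip
\noindent\emph{Proof}: We may assume that $\kappa\le1/3$. Put $\epsilon=\kappa/100$, $y=n^{\kappa/10}$ and $\mathcal S=\{k:|\lambda_k|\le y^2\}$. The estimates below hold with probability $1-o(1)$. By universality, $\mathcal S$ contains any fixed index with this probability.

\emph{Orthogonality on each slice.} For $r>0$,
\[
\im(A-ir/n)^{-1}=\sum_k\frac{r}{\lambda_k^2+r^2}\,\phi_k\phi_k^\T.
\]
At $r=y^2$, the trace in Eq.~\eqref{eq:er2} is therefore at least $(\phi_k^\T\mathring\Pi_j\phi_l)^2/(4y^4)$ for any $k,l\in\mathcal S$. Hence, for every slice $j$,
\begin{equation}\label{eq:gram}
|W^{-1}\phi_k^\T\Pi_j\phi_l-\delta_{kl}|\le n^{-\kappa/2},\qquad k,l\in\mathcal S.
\end{equation}

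\emph{Conditions (a) and (b).} The law of $H$ is invariant under orthogonal changes of basis within each slice. We can thus write $H=\mathcal OH'\mathcal O^\T$ and $\phi_k=\mathcal O\phi_k'$. Here $H'$ has the law of $H$, the $\phi_k'$ are its eigenvectors, and $\mathcal O$ is an independent block diagonal matrix with independent Haar orthogonal blocks. The eigenvalues and Eq.~\eqref{eq:gram} depend only on $H'$, on which I now condition.

The vector $(\hat b_k)_{k\le M}$ is a linear image of a uniform point on the unit sphere of $\mathbb R^W$. Its covariance is $(W^{-1}\phi_k^\T\Pi_0\phi_l)_{k,l\le M}$, which tends to $I$. Writing the uniform point as a normalized Gaussian vector shows that $(\hat b_k)_{k\le M}$ converges to a standard Gaussian. The same holds for $(\hat c_k)_{k\le M}$, which uses a different block of $\mathcal O$. Together with universality, this proves (a).

Now let $\phi=\pm\phi_k\pm\phi_l\pm\phi_m\pm\phi_p$, with indices in $\mathcal S$. On each slice, $\phi$ is uniform on a sphere. Its mean fourth power on that slice is therefore $3+O(W^{-1/3})$ times the square of its mean square, except with probability $O(n^{-10})$. This follows from the Gaussian representation and Markov's inequality for a high moment. A union bound and Eq.~\eqref{eq:gram} give $\norm\phi_{(4)}^4=3\norm\phi_{(2)}^4+O(n^{-\kappa/2})$ for all such $\phi$. By polarization,
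\begin{equation}\label{eq:wick}
\max_{k,l,m,p\in\mathcal S}|J_{klmp}-J^\infty_{klmp}|\le Cn^{-\kappa/2},
\end{equation}
which proves (b). The same representation gives $\max_{k\in\mathcal S}\norm{\phi_k}_\infty\le\log n$.

\emph{Conditions (c) and (d).} Put $r_k=y^2/[\lambda_k(\lambda_k^2+y^2)]$. Then
\[
A^{-1}=\re(A-iy/n)^{-1}+\sum_kr_k\phi_k\phi_k^\T,\qquad |r_k|\le\frac1{|\lambda_k|},\qquad \Big|r_k-\frac1{\lambda_k}\Big|\le\frac1y.
\]
For $k\notin\mathcal S$ we have $|r_k|\le2/(\lambda_k^2+y^4)$. By Cauchy--Schwarz, these modes contribute at most $2y^{-2}\max_i\im[(A-iy^2/n)^{-1}]_{ii}$ to any entry. Applying Eq.~\eqref{eq:er1} at both $y$ and $y^2$ yields
\begin{equation}\label{eq:decomp}
\Big\Vert A^{-1}-\sum_{k\in\mathcal S}r_k\phi_k\phi_k^\T+\frac E2I\Big\Vert_{\max}=o(1).
\end{equation}
By fact~\ref{fact:wegner}, $|\lambda_1|\ge1/n$, and the sum of $1/|\lambda_k|$ over $1/n\le|\lambda_k|\le n$ has mean $O(\log n)$. Hence $\sum_{k\in\mathcal S}|r_k|\le\log^2n$. With Eq.~\eqref{eq:decomp}, this proves the bound on $\norm{A^{-1}}_{\max}$.

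Let $F=\sum_{k\in\mathcal S,\,k>M}r_k\phi_k\phi_k^\T$. For fixed $M$, the entries of $G^{>M}-F+(E/2)I$ are $o(1)$. Since $\norm I_{(4)}=\norm b_{(4)}=\norm c_{(4)}=n^{-1/4}$, it suffices to prove (c) for $F$. With all sums over indices in $\mathcal S$ that exceed $M$, Eq.~\eqref{eq:wick} gives
\begin{align*}
\norm F_{(4)}^4&=\sum r_kr_lr_mr_p\,J_{klmp}^2\le9\Big(\sum r_k^2\Big)^2+Cn^{-\kappa/2}\log^8n,\\
\norm{Fb}_{(4)}^4&\le3\Big(\sum r_k^2\hat b_k^2\Big)^2+Cn^{-\kappa/2}\log^{12}n,
\end{align*}
and likewise for $Fc$. By Eq.~\eqref{eq:gram}, $\EE[\hat b_k^2\mid H']$ and $\EE[\hat c_k^2\mid H']$ are at most $2$ for $k\in\mathcal S$. Eq.~\eqref{eq:tails} now proves (c).

Finally, Eq.~\eqref{eq:decomp} gives $g(0)=\sum_{k\in\mathcal S}r_k\hat b_k\hat c_k+o(1)$. Given $H'$, the vectors $\hat b$ and $\hat c$ are independent. By Eq.~\eqref{eq:gram}, the sum has conditional second moment at most $\sum_k\lambda_k^{-2}+Cn^{-\kappa/2}\log^4n$. This quantity is tight, which proves (d). $\square$

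\subsection{Problems on which gradient descent stalls}\label{sec:lower}

\begin{fact}[Ref.~\cite{drogin}, Theorem 2]\label{fact:drogin}
Restrict the matrix $A$ of problem~\ref{prob:band} to $\ell<L$ consecutive slices. Let $X$ be the block of the inverse that joins the first slice to the last. There are absolute constants $C,c_1>0$ such that, for every unit vector $v$,
\[
\big(\EE\norm{Xv}^{1/5}\big)^5\le CW^Ce^{-c_1\ell/W}.
\]
\end{fact}

The next lemma extends this decay to the ring and to nearby designs. Let $D(i,j)$ be the distance in $\mathbb Z/L\mathbb Z$ between the slices that contain sites $i$ and $j$.

\begin{lemma}\label{lem:plateau}
There is an absolute constant $C_1$ such that, with probability $1-O(1/n)$, every $\theta$ with $\norm\theta_1\le n^{-C_1}/2$ has $A+\diag\theta$ invertible and
\[
|G(\theta)_{ij}|\le2n^{C_1}e^{-c_1D(i,j)/W}\qquad\text{for all }i,j.
\]
\end{lemma}
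\emph{Proof}: By facts~\ref{fact:wegner} and \ref{fact:drogin}, Markov's inequality and a union bound, the following hold with probability $1-O(1/n)$. First, $\norm H_2\le\norm H_F\le n$. Second, the inverses of $A$, and of $A$ with any one slice deleted, have norm at most $n^4$. Third, the end-to-end block of every arc of $\ell<L$ slices has norm at most $n^Ce^{-c_1\ell/W}$.

Take slices $j,k$ at distance $D\ge2$, and let $\Sigma$ be the Schur complement of $A$ onto these two slices. Deleting them leaves two arcs, each with at least $D-1$ slices. The block $\Sigma_{jk}$ is a sum of two terms, each an end-to-end block multiplied by two blocks of $H$. So $\norm{\Sigma_{jk}}_2\le n^Ce^{-c_1D/W}$. In block notation,
\[
(A^{-1})_{jk}=-(A^{-1})_{jj}\,\Sigma_{jk}\,\Sigma_{kk}^{-1},
\]
and $\Sigma_{kk}^{-1}$ is a block of the inverse of $A$ with slice $j$ deleted. For $D\le1$, use $\norm{A^{-1}}_2\le n^4$. This proves the stated bound at $\theta=0$, without the factor $2$.

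Now expand $G(\theta)=\sum_{m\ge0}(-A^{-1}\diag\theta)^mA^{-1}$. By the triangle inequality for $D$, the $(i,j)$ entry of term $m$ has modulus at most
\[
(n^{C_1}\norm\theta_1)^m\,n^{C_1}e^{-c_1D(i,j)/W}.
\]
Summing over $m$ proves the lemma. $\square$

\medskip
\noindent\textbf{Theorem 2 (Restated)} \emph{In problem~\ref{prob:band}, for large $n$: (a) If $W\ge n^{1/2+\kappa}$, then with probability at least $1-\delta$, gradient descent with a suitable step size $h/n$ is non-resonant and is $\varepsilon$-optimal after $C\log(2/\varepsilon)$ steps. (b) If $W\le n^{1/2-\kappa}$ and $g^*\ne0$, then with probability $1-O(1/n)$, $f^*$ is attained, but $f(g(\theta_T))-f^*\ge\mu(g^*)^2/4$ whenever $\sum_{t<T}\eta_t\le\exp(c_0n/W^2)$.}

\medskip
\noindent\emph{Proof}: Part (a) follows from theorem~\ref{thm:conv} and proposition~\ref{prop:band}.

For (b), put $c_0=c_1/6$, and note that $L/W=n/W^2\ge n^{2\kappa}$. The distances from any site to the source and to the detector sum to at least $\lfloor L/2\rfloor\ge L/3$. On the event of lemma~\ref{lem:plateau}, every $\theta$ in the ball $\norm\theta_1\le n^{-C_1}/2$ therefore satisfies
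\[
|g(\theta)|+\norm{x(\theta)\odot a(\theta)}_1\le n^Ce^{-2c_0L/W}.
\]
In particular, $|f'(g(\theta))|$ is bounded on this ball. If $t\le T$ and $\theta_0,\dots,\theta_{t-1}$ lie in the ball, then Eq.~\eqref{eq:gd} gives
\[
\norm{\theta_t}_1\le Cn^Ce^{-2c_0L/W}\sum_{j<t}\eta_j\le Cn^Ce^{-c_0L/W}\le n^{-C_1}/2.
\]
By induction, $\theta_T$ lies in the ball. Thus $g(\theta_T)=o(1)$, and strong convexity gives the lower bound on the cost.

To see that $f^*$ is attained, change only the source site. The Sherman--Morrison formula gives
\begin{equation}\label{eq:onesite}
g(rb)=\frac{g(0)}{1+r\,b^\T A^{-1}b}.
\end{equation}
Both $g(0)$ and $b^\T A^{-1}b$ are rational functions of the entries of $H$ that do not vanish identically, so they are almost surely nonzero. Hence some real $r$ gives $g(rb)=g^*$. $\square$

\medskip
\noindent\textbf{Proposition 1 (Restated)} \emph{There is a family satisfying the $(0,1)$-conditions, with $f^*$ attained, on which every run of gradient descent is well defined, is non-resonant and has $f(g(\theta_t))-f^*\ge1/2$ for all $t$.}

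\medskip
\noindent\emph{Proof}: Let $\mathbf 1$ be the vector of ones, and let $b,c$ be the first two coordinate vectors. Take $A=I-\mathbf 1\mathbf 1^\T/(n+1)$ and $f(g)=(g+1)^2/2$. Then $A^{-1}=I+\mathbf 1\mathbf 1^\T$, so $\norm{A^{-1}}_2=n+1$, $\norm{\nabla g(0)}^2=n+6$ and $g(0)=1$. By Eq.~\eqref{eq:onesite}, the design $\theta=-b$ attains $f^*=0$.

For $\theta\ge0$, put $X=(I+\diag\theta)^{-1}$. The series $G(\theta)=\sum_{m\ge0}[X\mathbf 1\mathbf 1^\T/(n+1)]^mX$ converges, and it shows that $0\le G(\theta)\le A^{-1}$ entrywise. Thus $g(\theta)\ge0$, $f'(g(\theta))>0$ and $x(\theta)\odot a(\theta)\ge0$. By Eq.~\eqref{eq:gd}, every iterate is nonnegative. All field entries then lie in $[0,2]$, and the cost is always at least $1/2$. $\square$

\section{Conclusion and open problems}

The convergence of gradient descent in random design problems extends beyond the perturbative regime. At the exponents $(0,1)$, bounds on norms no longer decide the outcome, but the statistics of wave chaos are sufficient. In the band-matrix model of a disordered waveguide, this gives convergence in a number of steps independent of $n$ for $W\ge n^{1/2+\kappa}$, and the exponent $1/2$ cannot be lowered.

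Several questions remain. The lower bound allows any step sizes whose sum is at most $\exp(c_0n/W^2)$. It does not cover normalized gradient methods, and it is not a hardness result for general algorithms, as Eq.~\eqref{eq:onesite} shows. The critical window $W\approx\sqrt n$, whose spectral theory is studied in Ref.~\cite{ghosal}, is not treated here. Theorem~\ref{thm:conv} gives no explicit dependence of its constants on $\delta$. Finally, costs that depend nonlinearly on several amplitudes contract volume in additional directions, and the transport argument of lemma~\ref{lem:escape} would have to control this contraction.

\appendix
\section{Proof of lemmas}\label{app}

\noindent\emph{Proof of lemma~\ref{lem:good}}: (a) Work in the eigenbasis of $\Lambda$. Put $\ell=K/16$ and $t_k=\ell^2/(\lambda_k^2+\ell^2)\in[0,1]$. Then $\ell^2\norm{\Lambda^{-1}\hat b}^2\ge\sum_kt_k\hat b_k^2$, and $\Lambda\in\mathcal R$ means that $\sum_kt_k\ge\ell/2$. Since $\log(1+2t)\ge t$ on $[0,1]$,
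\[
\EE\exp\Big(-\sum_kt_k\hat b_k^2\Big)=\prod_k(1+2t_k)^{-1/2}\le e^{-\ell/4}.
\]
Markov's inequality bounds the probability in question by $\exp(2\ell^2/K-\ell/4)=e^{-K/128}$.

(b) By fact~\ref{fact:wegner}, the eigenvalues of $\Lambda_0$ have intensity at most $C$, uniformly in $K$ and $N$. Let $m(\zeta)=\tr(\Lambda_0-\zeta)^{-1}$. Apply fact~\ref{fact:local} conditionally on $\xi$ when $|\xi|\le\sqrt N$, and use $|m|\le N/\im\zeta$ otherwise. As $N\to\infty$, this gives
\begin{equation}\label{eq:m}
\EE|m(\zeta)-i|\le C/\im\zeta+o(1),
\end{equation}
uniformly on compact subsets of the upper half plane.

For $|\tau|\le\Gamma K$,
\[
\log\frac{|\det(\Lambda_0-\tau-i\sqrt K)|}{|\det\Lambda_0|}
\le\frac12\sum_k\log\Big(1+\frac K{\lambda_k^2}\Big)+\int_{-\Gamma K}^{\Gamma K}|\re m(r+i\sqrt K)|\,dr.
\]
The first term has mean $O(\sqrt K)$ by the bound on the intensity. The second has mean $O(\sqrt K)$ by Eq.~\eqref{eq:m}. So Eq.~\eqref{eq:e2} fails with probability $O(K^{-1/6})$.

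By the mean value property on discs of radius $K/32$,
\[
\sup_{|\tau|\le\Gamma K}|m(\tau+iK/16)-i|\le\frac C{K^2}\int_{-2\Gamma K}^{2\Gamma K}\int_{K/32}^{3K/32}|m(r+iy)-i|\,dy\,dr.
\]
The right side has mean $O(1/K)$. So Eq.~\eqref{eq:e3} fails with probability $O(1/K)$.

It remains to check Eq.~\eqref{eq:e1}. Given $\Lambda_0$, each of $\norm{u_0}^2$, $\norm{w_0}^2$ and $g_0^2$ has mean $\sum_k\lambda_k^{-2}$. By Eq.~\eqref{eq:tails}, $|z_0|$ and $g_0$ are therefore tight, uniformly in $K$ and $N$. The centred variable $\bar\lambda_0$ has variance $K^2+2$. The lower bounds on $\norm{u_0}$ and $\norm{w_0}$ follow from part (a), since Eq.~\eqref{eq:e3} implies $\Lambda_0\in\mathcal R$. $\square$

\medskip
\noindent\emph{Proof of lemma~\ref{lem:embed}}: For $u\in\mathbb R^M$,
\[
\norm{\Phi u}_{(4)}^4\le3\norm u^4+\vartheta\norm u_1^4\le4\norm u^4.
\]
Let $P_k$ be the columns of $P$. Apply this bound to each row of $\Phi P\Phi^\T$, then use the triangle inequality, and then apply the bound again:
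\[
\norm{\Phi P\Phi^\T}_{(4)}^4\le4\Big\Vert\sum_k(\Phi P_k)\odot(\Phi P_k)\Big\Vert_{(2)}^2\le4\Big(\sum_k\norm{\Phi P_k}_{(4)}^2\Big)^2\le16\norm P_F^4.
\]
Hence $\norm{\iota z}\le2|z|$.

Let $\tilde V=n^{-1}\Phi^\T\diag(\Phi u\odot\Phi w)\Phi$, so that $\tilde V_{kl}=\sum_{m,p}J_{klmp}u_mw_p$. Replacing $J$ by $J^\infty$ in this formula gives $V_{kl}$. On the first $M$ coordinates, we therefore have $\norm{\tilde V-V}_2\le M^2\vartheta\norm u\norm w$. By direct substitution,
\[
Q(\iota z)=\iota(P\tilde VP,\,P\tilde Vu,\,P\tilde Vw),\qquad \omega_n(\iota z)=w^\T\tilde Vu.
\]
The two errors are thus at most $2M^2\vartheta|z|^4$ and $M^2\vartheta|z|^4$. $\square$

\end{document}
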